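\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{construction}{Construction}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\rvA}{\mathtt{A}}
\newcommand{\rvR}{\mathtt{R}}
\newcommand{\rvY}{\mathtt{Y}}
\newcommand{\Hq}{\mathrm{H}_q}
\newcommand{\Iq}{\mathrm{I}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Leak}{\mathrm{L}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\poinv}{p_1^{\mathrm{inv}}}
\newcommand{\psinv}{p_s^{\mathrm{inv}}}
\newcommand{\savg}{s_{\mathrm{avg}}}

\begin{document}

\title{Sparse Shamir Sharing with Threshold Two:\\ A Short Proof of the Optimal Trade-Off}
\author{Claude}
\date{Autonomous unpublished manuscript}
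\maketitle

\begin{abstract}
Bitar, Egger, Wachter-Zeh and Xhemrishi constructed sparse Shamir shares of threshold two for a matrix whose entries are i.i.d.\ with equally likely non-zero values. Using Lagrange multipliers, they found the parameters of their construction that leak the least to non-colluding workers at a given sparsity. We give a short proof of this theorem that takes no derivative and never computes the leakage. Their optimality equation says that the probability of a padding symbol is multiplied by a fixed factor for each share that it sets to zero. Gibbs' inequality then finishes the proof. In the same model, the argument shows that their scheme is the unique minimizer of the total leakage among all distributions of the padding matrix with the same average sparsity. This also proves their conjecture that equally sparse shares are optimal.
\end{abstract}

\begin{IEEEkeywords}
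Sparse secret sharing, optimal leakage, Gibbs' inequality, information-theoretic privacy.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A main node that hands a matrix product to untrusted workers can hide its input $\bfA$ by Shamir's secret sharing~\cite{Shamir}. For threshold two, worker $i$ receives $\bfA+\alpha_i\bfR$, where $\bfR$ is a random padding matrix. A uniform $\bfR$ hides $\bfA$ completely, but the workers must then compute with dense matrices, however sparse $\bfA$ was. Drawing $\bfR$ according to $\bfA$ can keep the shares sparse, at the price of revealing some information.

Bitar, Egger, Wachter-Zeh and Xhemrishi~\cite{BEWX} studied how small this price can be made. Their main optimality theorem~\cite[Theorem~2]{BEWX} concerns a two-parameter family of distributions of $\bfR$. It describes the best member for $n$ shares through a root of a polynomial of degree $n+1$. Its companion~\cite[Theorem~1]{BEWX} treats the one-time pad. The purpose of this paper is to prove both by one short argument.\footnote{All statements and numbers quoted from~\cite{BEWX} refer to the arXiv version of August 2023.}

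\emph{Related work:} Sparse one-time pads were introduced in~\cite{XBW} and optimized in~\cite{XEB}. The extension to $n$ shares first appeared in~\cite{EXWB}. The optimality proofs in~\cite{XEB,EXWB,BEWX}, which are the only earlier ones we know, write out the leakage and solve a Lagrange system. The system has nine equations for the one-time pad and seven for $n$ shares. A third system shows that two shares should be equally sparse, and the same is conjectured for $n\ge3$ in~\cite[Section~VI]{BEWX}. These proofs optimize within the chosen family. For two shares, numerical evidence is reported that no other distribution does better. A different trade-off, based on a sparse mask drawn independently of the data, is studied in~\cite{DRLB}.

The tools we use are classical. Bounding a conditional entropy by means of an auxiliary posterior underlies the algorithms of Arimoto and Blahut~\cite{Arimoto,Blahut} and the bound of Barber and Agakov~\cite{BA}. Comparing with a distribution whose logarithm is affine in the constrained quantity is the textbook proof of the maximum entropy principle~\cite[Theorem~12.1.1]{CT}.

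\emph{Contributions:} We work in the model of~\cite{BEWX}, with i.i.d.\ entries, equally likely non-zero values, linear shares of threshold two and no collusion. The construction and its optimality equation~\eqref{eq:balance} are due to~\cite{XEB,EXWB,BEWX}. Our observation is that this equation makes the log-posteriors of the secret, summed over the shares, affine in the number of zero shares. The sparsity constraint fixes the mean of that number, so Gibbs' inequality gives optimality at once. This replaces the leakage formulas, the convexity arguments and all three Lagrange systems. Since the proof never uses the form of the competing distribution, it also removes the restriction to a family and settles the conjecture. We do not revisit the task assignments for matrix multiplication in~\cite[Section~VII]{BEWX}.

\emph{Organization:} Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the form of the shares. Section~\ref{sec:model} gives the model and the one inequality that we need. We prove the theorem in Section~\ref{sec:sss}, specialize it to the one-time pad in Section~\ref{sec:otp}, and conclude in Section~\ref{sec:conclusion}. The appendix recovers the polynomials printed in~\cite{BEWX}.

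\section{Notation}\label{sec:notation}

Bold letters are matrices and typewriter letters are random variables. We write $\Fq$ for the field with $q$ elements, $\Fq^*\triangleq\Fq\setminus\{0\}$ and $[n]\triangleq\{1,\dots,n\}$. Logarithms, the entropy $\Hq$ and the mutual information $\Iq$ are taken to base $q$. Expectation under a probability mass function (PMF) $P$ is denoted by $\Ex_P$. Gibbs' inequality~\cite[Theorem~2.6.3]{CT} states that two PMFs on a finite set satisfy
\[
\KL(P\Vert Q)\triangleq\sum_x P(x)\log\frac{P(x)}{Q(x)}\ge0,
\]
with equality if and only if $P=Q$.

\section{Problem Formulation}\label{sec:problem}

Fix $2\le n<q$ and distinct elements $\beta_1,\dots,\beta_n\in\Fq$. The shares of a private matrix $\bfA$ over $\Fq$ are
\[
\bfR+\beta_i\bfA,\qquad i\in[n].
\]
Any two of them determine $\bfA$ and $\bfR$. This form covers both schemes of~\cite{BEWX}. The one-time pad $(\bfR,\bfA+\bfR)$ is the case $(\beta_1,\beta_2)=(0,1)$. The Shamir shares $\bfA+\alpha_i\bfR$, with distinct $\alpha_i\in\Fq^*$, correspond to $\beta_i=1/\alpha_i$, because multiplying a share by $\alpha_i$ changes neither its zeros nor what it reveals.

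The task is to choose the distribution of $\bfR$ given $\bfA$ so that the shares have a prescribed sparsity and, observed one at a time, reveal as little as possible.

\section{System Model and Main Results}\label{sec:model}

\subsection{Sparsity and Private Matrices}

The entries of $\bfA$ are independent copies of a random variable $\rvA$ with
\begin{equation}\label{eq:source}
P_{\rvA}(0)=s,\qquad P_{\rvA}(a)=\frac{1-s}{q-1}\quad(a\in\Fq^*),
\end{equation}
where $0<s<1$. As in~\cite{BEWX}, the entries are padded independently, so it suffices to study one of them. Remark~\ref{rem:matrix} shows that this loses nothing.

\begin{definition}[Pad and average sparsity]
A \emph{pad} is any joint PMF $P$ of $(\rvA,\rvR)$ on $\Fq^2$ whose first marginal is~\eqref{eq:source}. Its shares are $\rvY_i\triangleq\rvR+\beta_i\rvA$, and its \emph{average sparsity} is $\frac1n\sum_{i\in[n]}\Pr(\rvY_i=0)$.
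\end{definition}

For a pair $(a,r)$, we write $y_i\triangleq r+\beta_ia$ and count the zero shares by
\[
Z(a,r)\triangleq\bigl|\{i\in[n]:y_i=0\}\bigr|.
\]
Thus $P$ has average sparsity $s_d$ exactly when $\Ex_P Z(\rvA,\rvR)=ns_d$.

\subsection{Information Leakage}

The \emph{total leakage} of a pad $P$ is
\begin{equation}\label{eq:leak}
\Leak(P)\triangleq\sum_{i\in[n]}\Iq(\rvA;\rvY_i)
=n\Hq(\rvA)-\sum_{i\in[n]}\Hq(\rvA|\rvY_i).
\end{equation}
Let $P_i(y)$ be the PMF of $\rvY_i$, and let $P_i(a|y)$ be the posterior of $\rvA$ given $\rvY_i=y$. Since $(a,r)\mapsto(a,y_i)$ is a bijection, we have
\begin{equation}\label{eq:bayes}
P_i(a|y_i)=\frac{P(a,r)}{P_i(y_i)}\qquad\text{whenever }P_i(y_i)>0.
\end{equation}

\subsection{Main Results}

All our results come from the following form of Gibbs' inequality.

\begin{lemma}\label{lem:gibbs}
Let $P$ and $Q$ be pads, with $Q$ positive everywhere. If $(\rvA,\rvR)$ has PMF $P$, then
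\begin{equation}\label{eq:gibbs}
\sum_{i\in[n]}\Hq(\rvA|\rvY_i)\le-\Ex_P\log\prod_{i\in[n]}Q_i(\rvA|\rvY_i),
\end{equation}
with equality if and only if $P=Q$.
\end{lemma}

\begin{proof}
The right side minus the left side equals
\[
\sum_{i\in[n]}\ \sum_{y:P_i(y)>0}P_i(y)\,\KL\bigl(P_i(\cdot|y)\Vert Q_i(\cdot|y)\bigr),
\]
which is non-negative and vanishes for $P=Q$. Conversely, if it vanishes, the posteriors agree. By~\eqref{eq:bayes}, we then have $P(a,r)/Q(a,r)=P_i(y_i)/Q_i(y_i)$ for all $a,r,i$, both sides being zero when $P_i(y_i)=0$. So $P/Q$ is a function of $y_1$ alone and also of $y_2$ alone. As $(y_1,y_2)$ ranges over all of $\Fq^2$, this function is constant, and $P=Q$.
\end{proof}

For instance, let $Q$ be the classical pad, in which $\rvR$ is uniform and independent of $\rvA$. The right side of~\eqref{eq:gibbs} is then $n\Hq(\rvA)$, so this is the only pad with zero leakage. We have recovered~\cite[Lemma~1]{BEWX}.

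Theorem~\ref{thm:main} below makes a different choice of $Q$ and finds the unique best pad of each average sparsity $0<s_d<s+(1-s)/n$. This interval contains the range $q^{-1}<s_d\le s$ of interest in~\cite{BEWX}. Corollaries~\ref{cor:shamir} and~\ref{cor:otp} restate the answer in the form of Theorems~2 and~1 of that paper.

\section{Sparse Secret Sharing}\label{sec:sss}

We recall the family of pads from~\cite[Construction~2]{BEWX}.

\begin{construction}\label{con:pad}
For $(p_1,p_s)\in[0,1]\times[0,1/n]$, put
\[
\poinv\triangleq\frac{1-p_1}{q-1},\qquad \psinv\triangleq\frac{1-np_s}{q-n},
\]
and draw $\rvR$ as follows, where $a\in\Fq^*$:
\begin{align*}
\Pr(\rvR=r|\rvA=0)&=\begin{cases}p_1,&r=0,\\ \poinv,&\text{otherwise},\end{cases}\\
\Pr(\rvR=r|\rvA=a)&=\begin{cases}p_s,&r\in\{-\beta_ia\}_{i\in[n]},\\ \psinv,&\text{otherwise}.\end{cases}
\end{align*}
\end{construction}

A zero secret allows all $n$ shares to vanish together, which happens with probability $p_1$. A non-zero secret allows only one share to vanish, and each does so with probability $p_s$.

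\begin{lemma}\label{lem:marginal}
In Construction~\ref{con:pad}, every share is zero with probability $sp_1+(1-s)p_s$, and its non-zero values are equally likely.
\end{lemma}

\begin{proof}
The first claim is the observation just made. For the second, the pad is invariant under $(a,r)\mapsto(ca,cr)$ for each $c\in\Fq^*$, and this map multiplies every share by $c$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\rvA$ have the PMF~\eqref{eq:source}, let $2\le n<q$, and let $0<s_d<s+(1-s)/n$. Exactly one pair $(p_1,p_s)\in[0,1]\times[0,1/n]$ satisfies
\begin{align}
sp_1+(1-s)p_s&=s_d,\label{eq:sparsity}\\
p_1(\psinv)^n&=\poinv p_s^n.\label{eq:balance}
\end{align}
For this pair, Construction~\ref{con:pad} gives every share sparsity $s_d$, and it is the unique minimizer of the total leakage among all pads of average sparsity $s_d$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:sparsity} cuts the rectangle in a segment of positive length, along which $p_1$ falls as $p_s$ rises. The segment starts where $p_s=0$ or $p_1=1$, and it ends where $p_s=1/n$ or $p_1=0$. Along it, the right side of~\eqref{eq:balance} rises strictly from zero and the left side falls strictly to zero. Hence they meet exactly once, and both are positive there. Let $Q$ be the resulting pad, which is positive everywhere.

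Put $\theta\triangleq p_s/\psinv$. Then~\eqref{eq:balance} reads $p_1/\poinv=\theta^n$, so each zero share contributes one factor $\theta$, whether or not the secret is zero:
\[
Q(a,r)=w(a)\,\theta^{Z(a,r)}.
\]
Here $w(0)=s\poinv$, and $w(a)=P_{\rvA}(a)\psinv$ for $a\ne0$. By Lemma~\ref{lem:marginal}, $Q_i(y)$ equals $s_d$ for $y=0$ and $u\triangleq(1-s_d)/(q-1)$ otherwise. Multiplying~\eqref{eq:bayes} over the shares therefore gives
\begin{equation}\label{eq:key}
\prod_{i\in[n]}Q_i(a|y_i)=\Bigl(\frac{w(a)}{u}\Bigr)^{n}\Bigl(\frac{u\,\theta^n}{s_d}\Bigr)^{Z(a,r)}.
\end{equation}

The logarithm of~\eqref{eq:key} is a function of $a$ plus a constant multiple of $Z$. So the right side of~\eqref{eq:gibbs} has the same value for all pads $P$ of average sparsity $s_d$. By Lemma~\ref{lem:gibbs}, $\sum_i\Hq(\rvA|\rvY_i)$ is at most this value and reaches it exactly when $P=Q$. The theorem follows from~\eqref{eq:leak}.
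\end{proof}

The competing pads in Theorem~\ref{thm:main} may have shares of different sparsities, whereas the minimizer does not. This proves~\cite[Lemma~6]{BEWX} for $n=2$, and the conjecture of~\cite[Section~VI]{BEWX} for $3\le n<q$.

In Construction~\ref{con:pad}, all shares leak the same amount $\Hq(\rvY_i)-\Hq(\rvR|\rvA)$, by Lemma~\ref{lem:marginal}. Minimizing the leakage per share within this family is thus the same as minimizing the total. Eliminating $p_1$ now gives~\cite[Theorem~2]{BEWX}.

\begin{corollary}\label{cor:shamir}
Under the assumptions of Theorem~\ref{thm:main}, put
\[
\tilde s\triangleq\frac{s_d}{1-s},\qquad \bar s\triangleq\frac{s-s_d}{1-s},\qquad \tilde q\triangleq\frac{q-1}{(q-n)^n}.
\]
The optimal $p_s^\star$ is the only root of
\begin{equation}\label{eq:poly}
F(p)\triangleq\tilde q\,(\tilde s-p)(1-np)^n-(\bar s+p)\,p^n
\end{equation}
with $\max\{0,-\bar s\}\le p\le\min\{\tilde s,1/n\}$, and the optimal $p_1^\star$ equals $(s_d-(1-s)p_s^\star)/s$.
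\end{corollary}

\begin{proof}
See Appendix~\ref{app:shamir}.
\end{proof}

\begin{remark}[Choice of the root]
Our interval implies the bound $0\le(1-s)p_s^\star\le\min\{s_d,1/n\}$ stated in~\cite{BEWX}. That bound alone need not single out the root. For $n=4$, $q=5$, $s=0.95$ and $s_d=0.9$, we have $F(1/4)<0<F(1/2)$. A root between these two points satisfies the bound but makes $\psinv$ negative.
\end{remark}

\begin{remark}[Extreme sparsities]
Since $Z(a,r)\le1$ for $a\ne0$, no pad has average sparsity above $s+(1-s)/n$. When $s_d$ equals this value or zero, \eqref{eq:sparsity} leaves only the pair $(1,1/n)$ or $(0,0)$, respectively. Both satisfy~\eqref{eq:balance}, so the optimization within Construction~\ref{con:pad} is trivial in these two cases.
\end{remark}

\begin{remark}[Whole matrices]\label{rem:matrix}
Keep the assumptions of Theorem~\ref{thm:main} and the i.i.d.\ entries of $\bfA$, but allow any conditional distribution of $\bfR$ given $\bfA$. Lemma~\ref{lem:gibbs} and its proof hold for matrices in place of field elements. When $Q$ is applied independently to each entry, its posteriors factor over the entries, so~\eqref{eq:key} can be multiplied over them. The right side of~\eqref{eq:gibbs} is then determined by the expected number of zeros in the $n$ shares. Hence entrywise padding by $Q$ remains the unique minimizer when the expected fraction of zeros is $s_d$.
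\end{remark}

\section{Sparse One-Time Pad}\label{sec:otp}

Let $q\ge3$ and take the shares $\bfR$ and $\bfA+\bfR$. The family in~\cite[Construction~1]{BEWX} has three parameters. Besides $p_1$, it uses separate probabilities $p_2$ for $r=0$ and $p_3$ for $r=-a$ when $a\ne0$. Its members with $p_2=p_3$ form Construction~\ref{con:pad}, so it contains the best of all pads. This gives~\cite[Theorem~1]{BEWX}.

\begin{corollary}\label{cor:otp}
Let $\rvA$ have the PMF~\eqref{eq:source}, let $q\ge3$ and $0<\savg<(1+s)/2$, and put $\bar q\triangleq(q-2)^2/(q-1)$. The one-time pad of average sparsity $\savg$ with the least total leakage has $p_2^\star=p_3^\star=(\savg-sp_1^\star)/(1-s)$, where $p_1^\star$ is the only root of
\begin{equation}\label{eq:cubic}
p\,(1-s-2\savg+2sp)^2-\bar q\,(1-p)(\savg-sp)^2
\end{equation}
with $\max\{2\savg-1+s,0\}\le2sp\le2\min\{s,\savg\}$.
\end{corollary}

\begin{proof}
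See Appendix~\ref{app:otp}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For i.i.d.\ entries with equally likely non-zero values, the best pad for linear shares of threshold two weights each padding symbol by $\theta^Z$, where $Z$ counts the zero shares. With this description, the optimality theorems of~\cite{BEWX} follow from Gibbs' inequality, and they hold against every distribution of the padding matrix. The argument makes no claim about non-linear shares, colluding workers or correlated entries of $\bfA$.

\appendices

\section{Proof of Corollary~\ref{cor:shamir}}\label{app:shamir}

By~\eqref{eq:sparsity},
\[
p_1=\frac{1-s}{s}(\tilde s-p_s),\qquad 1-p_1=\frac{1-s}{s}(\bar s+p_s).
\]
The stated interval therefore says that $(p_1,p_s)$ lies in $[0,1]\times[0,1/n]$. Multiplying~\eqref{eq:balance} by $s(q-1)/(1-s)$ turns it into $F(p_s)=0$, so Theorem~\ref{thm:main} applies. By the binomial theorem, \eqref{eq:poly} equals $\sum_j\mathsf b_jp^j$ with
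\begin{align*}
\mathsf b_{n+1}&=-\tilde q(-n)^n-1,\\
\mathsf b_n&=\tilde q\bigl(\tilde s(-n)^n-n(-n)^{n-1}\bigr)-\bar s,\\
\mathsf b_k&=\tilde q\Bigl(\tilde s\tbinom nk(-n)^k-\tbinom n{k-1}(-n)^{k-1}\Bigr),\quad k\in[n-1],\\
\mathsf b_0&=\tilde q\tilde s.
\end{align*}
These are the coefficients in~\cite[Theorem~2]{BEWX}. \qed

\section{Proof of Corollary~\ref{cor:otp}}\label{app:otp}

Apply Theorem~\ref{thm:main} with $n=2$, $(\beta_1,\beta_2)=(0,1)$ and $s_d=\savg$, and substitute $p_s=(\savg-sp_1)/(1-s)$. The stated interval says that $(p_1,p_s)$ lies in $[0,1]\times[0,1/2]$. After multiplication by $(1-s)^2(q-2)^2$, equation~\eqref{eq:balance} says that $p_1$ is a root of~\eqref{eq:cubic}. This cubic equals $\sum_j\mathsf c_jp^j$ with
\begin{align*}
\mathsf c_3&=s^2(4+\bar q),\\
\mathsf c_2&=4s(1-s-2\savg)-\bar qs(2\savg+s),\\
\mathsf c_1&=(1-s-2\savg)^2+\bar q(2s\savg+\savg^2),\\
\mathsf c_0&=-\bar q\savg^2.
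\end{align*}
These are the coefficients in~\cite[Theorem~1]{BEWX}. \qed

\end{document}
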